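# How Many Bits Does Offloading Coordination Take? A Characterization by Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devices that share an edge server can avoid run-time signalling by agreeing on their policies in advance. Fox, De Pellegrini and Altman reach such an agreement by exchanging scalar constraints, and obtain a local optimum of a surrogate cost. We ask how many bits *any* scheme needs to come within $\varepsilon$ of the best decentralized policy, when each device knows only its own Markov decision process (MDP). The answer is the size of a largest *codebook* of joint schedules, up to polynomial factors and an arbitrarily small relative change of $\varepsilon$. This holds for every number of devices, congestion penalty and accuracy. For two devices, the codebook size is exactly the size of an optimal Euclidean code. For any fixed number of devices and discount factor $\gamma$, the number of bits is $\exp\big((1+o(1))\ln^2(1/\varepsilon)/(4\ln(1/\gamma))\big)$ as $\varepsilon\to0$.

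## 1 Introduction

In mobile edge computing, each device has private dynamics, such as its battery, workload and deadlines, and meets the other devices only at the server. The DCC framework of Fox, De Pellegrini and Altman [1] exploits this structure. Every device solves its own constrained MDP, and the devices occasionally update a vector of offloading budgets.

This traffic is light, but its guarantees are local. Global optimality is obtained in [1] when the penalty is linear and the optimal offloading probabilities are known and constant in time. It is therefore natural to ask how light coordination can be if the outcome must be close to the true optimum.

Our contributions are the following:

- We characterize the required number of bits, at every accuracy, by one combinatorial quantity (Theorem 1). The upper bound is deterministic, and the lower bound holds for all randomized interactive protocols.
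- We identify this quantity with a packing number for two devices, and bound it between two packing numbers in general (Theorem 2). The number of bits is the size of the packing, not its logarithm.
- We determine the high-accuracy complexity up to a polynomial in $1/\varepsilon$ (Corollary 1). We also describe long horizons (Corollary 2) and bound from below the loss of schemes that exchange only a few scalars (Proposition 1).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the characterization and Section 5 its consequences. The longer proofs are in Appendix A.

## 2 Related works

The model is a transition-independent decentralized MDP. Such problems have been studied for a planner who knows all local models [2, 3]. Recent communication bounds in cooperative reinforcement learning count the rounds needed to reach an agent-wise local optimum [4]. For congestion games, there are communication lower bounds for equilibria [5] and tight NP-hardness ratios for the social cost [6]. Our Corollary 2 is an additive, information-theoretic counterpart of [6], and its threshold is an additive form of the correlation gap [7].

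In distributed convex optimization, packing arguments give lower bounds that are logarithmic in the packing number [8, 9]. Exponential bounds for allocation problems come from embedding set disjointness [10, 11], and our lower bound follows that method. Our main point is the converse: at every accuracy, the best such embedding is matched by a protocol. We know of no earlier result of this kind for decentralized control. Combinatorial characterizations of two-party classification problems appear in [12].

The protocol adapts an argument of Alon, Hanneke, Holzman and Moran [13], who count shattered sets to disambiguate partial concept classes. That argument has a multi-label version [14], and it has been used to avoid losses of scale for real-valued classes [15]. Here it becomes an interactive search among $N$ parties, none of whom knows the whole instance. The map used in Theorem 2 is Minty's parametrization [16], applied as in Dudley's approximation of convex bodies [17].

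## 3 System model

### 3.1 Markovian formulation

There are $N\ge2$ devices. Device $i$ controls a finite MDP with state-dependent action sets and a real local cost $u_i(s,a)$. Initial states and transitions are independent across devices. One action, $a_{\rm crowd}$, means offloading. When $n$ devices offload, each pays $d(n)$, where $d$ is strictly increasing and $d(1)=0$. Put
$$g(n)=n\,d(n),\quad g(0)=0,\quad \kappa=d(2),\quad L=\max_{0\le n<N}\big(g(n+1)-g(n)\big).$$

Let $\gamma\in[1/2,1)$, let $h=1/(1-\gamma)$ be the effective horizon, and let $w_t=(1-\gamma)\gamma^{t-1}$ for $t\ge1$. Slot $0$ is a set-up slot, in which devices act but nobody offloads or pays. If $n_t$ devices offload in slot $t$, the cost is
$$J(\pi)=\sum_{t\ge1}w_t\,\mathbb E\Big[\sum_i u_i(s_{it},a_{it})+g(n_t)\Big].$$
A *local policy* may use the time, the device's own history and private randomness. Let $J^\star$ be the infimum of $J$ over tuples of local policies.

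Equip $Q=[0,1]^{\{1,2,\dots\}}$ with $\langle x,y\rangle=\sum_t w_tx_ty_t$ and the associated norm. A *plan* is a pair $z=(x,f)\in Q\times\mathbb R$, consisting of a *profile* and a *fee*. A local policy induces a plan: $x_t$ is its probability of offloading in slot $t$, and $f$ is its discounted local cost.

Let $G(p)$ be the mean of $g(n)$ when the devices offload independently with probabilities $p_1,\dots,p_N$. By independence, the cost depends only on the plans:
$$J(z_1,\dots,z_N)=\sum_i f_i+\sum_t w_t\,G(x_{1t},\dots,x_{Nt}).\tag{1}$$
We use (1) for arbitrary plans. The function $G$ is multilinear, with $0\le\partial_iG\le L$ and $0\le G\le NL$.

### 3.2 Communication model

The parameters $N,d,\gamma$ are public, and each MDP is known only to its device. Before slot $0$, the devices write bits on a common blackboard. They may use shared randomness and unlimited computation. Each device then selects a local policy.

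Let $C(\varepsilon)$ be the least worst-case number of bits of a protocol that, on every instance, achieves $J\le J^\star+\varepsilon$ with probability at least $2/3$. Lower bounds on $C$ also apply to learning schemes, provided that everything a device learns about the others is counted as communication.

The objective of [1] has no set-up slot. Let $C'$ be the complexity for that objective, normalized by $1-\gamma$. Our instances are instances of that problem with cost $\gamma J$, and a dummy slot can be prepended to any instance. Hence $C(\varepsilon/\gamma)\le C'(\varepsilon)\le C(\varepsilon)$, and Corollaries 1 and 2 also hold for $C'$. We do not impose the incentive assumption (Assumption 1) of [1].

## 4 Coordination and codebooks

Coordination is hard when there are many good joint schedules whose parts do not fit together. The devices must then find one schedule that all of them can implement. We show that this is the only obstruction.

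### 4.1 The characterization

**Definition.** An *$\varepsilon$-codebook* of size $m$ is an array of plans $(z_i^j)$, with rows $j\in[m]$ and columns $i\in[N]$, such that:

1. $J(z_1^j,\dots,z_N^j)\le0$ for every row $j$;
2. $J(z_1^{j_1},\dots,z_N^{j_N})\ge\varepsilon$ whenever $j_1,\dots,j_N$ are pairwise distinct.

We call the tuples in condition 2 *mismatched*. Let $M(\varepsilon)$ be the largest size of an $\varepsilon$-codebook. It is finite by Theorem 2, whose proof does not use Theorem 1.

**Theorem 1.** *Let $0<\varepsilon\le NL$, $0<\eta<1$ and $M_\pm=M((1\pm\eta)\varepsilon)$. For absolute constants $c,c'>0$,*
$$\frac{c}{N}\,M_+-\frac{c'N}{\eta}\log(2M_+)\;\le\;C(\varepsilon)\;\le\;c'N^4h^2\log^5\!\Big(\frac{4NL}{\eta\varepsilon}\Big)\,M_-.$$
*The upper bound is achieved by a deterministic protocol.*

*Proof.* See Appendices A.1 and A.2. The main step is Lemma 1 below. ∎

For $\varepsilon\ge NL$ no communication is needed, since each device can minimize its own fee.

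### 4.2 The protocol

Let $Z$ be a public set of at most $2^B$ plans, where $B\ge1$. Device $i$ privately holds a set $A_i\subseteq Z$. A tuple in $\prod_iA_i$ is *feasible*. Fix a target $v$ and a gap $\rho>0$.

**Lemma 1.** *With $O(N^4B^2M(\rho))$ bits, the devices can deterministically either find a feasible tuple of cost less than $v+\rho$, or certify that no feasible tuple has cost at most $v$.*

*Proof.* List publicly all tuples $z^1,\dots,z^K\in Z^N$ of cost at most $v$, so that $K\le2^{NB}$. The blackboard holds sets of disclosed plans $D=(D_1,\dots,D_N)$ with $D_i\subseteq A_i$. We use two notions.

- $D$ is *costly* if every tuple in $\prod_iD_i$ has cost at least $v+\rho$. This holds vacuously if some $D_i$ is empty.
- A set $F\subseteq[K]$ is *free over $D$* if, for every map $\sigma:F\to[N]$, adding $z^j_{\sigma(j)}$ to $D_{\sigma(j)}$ for all $j\in F$ produces a costly collection.

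Suppose that $F$ is free and that $j_1,\dots,j_N\in F$ are distinct. Choosing $\sigma$ with $\sigma(j_i)=i$ gives $J(z_1^{j_1},\dots,z_N^{j_N})\ge v+\rho$. After $v$ is subtracted from the fees of device 1, the rows in $F$ therefore form a $\rho$-codebook. Thus $|F|\le M(\rho)$.

For $k\le K+1$, let $s_k(D)$ count the subsets of $\{k,\dots,K\}$ that are free over $D$. It is nonincreasing in $k$ and at most $(K+1)^{M(\rho)}$. If $D$ is costly, the empty set is free, so $s_k(D)\ge1$.

Let $D^{k,i}$ be $D$ with $z_i^k$ added to $D_i$. We claim that
$$\sum_{i=1}^N s_{k+1}(D^{k,i})\le(N-1)\,s_k(D).\tag{2}$$
Take $F\subseteq\{k+1,\dots,K\}$. If $F$ is free over some but not all of the $D^{k,i}$, it contributes at most $N-1$ on the left, and it is free over $D$. If $F$ is free over all of them, it contributes $N\le2(N-1)$, and both $F$ and $F\cup\{k\}$ are free over $D$. This proves (2).

Let $i(k,D)$ be the least $i$ minimizing $s_{k+1}(D^{k,i})$. Every device can compute it from the blackboard.

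> **Algorithm 1.** Start with $k=1$ and all $D_i$ empty, and repeat:
>
> 1. Each device $i$ writes the least $j\ge k$ such that $i(j,D)=i$ and $z_i^j\in A_i$, or writes "none".
> 2. If all write "none", report that no listed tuple is feasible. Otherwise let $j$ be the least index written.
> 3. Each device $i$ writes whether $z_i^j\in A_i$. If all say yes, output $z^j$.
> 4. Set $D\leftarrow D^{j,i(j,D)}$ and $k\leftarrow j+1$. If $D$ is no longer costly, output a tuple in $\prod_iD_i$ of cost less than $v+\rho$.

An index is skipped only when its designated device lacks the required plan. Every other index that is passed has been checked in step 3. So the report in step 2 is correct, and so are both kinds of output.

By (2), each round that does not stop multiplies $s_k(D)$ by at most $1-1/N$ and leaves it at least $1$. There are therefore at most $1+NM(\rho)\ln(K+1)=O(N^2BM(\rho))$ rounds. Each uses $O(N^2B)$ bits. ∎

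### 4.3 Codebooks and Euclidean codes

Let $P(r)$ be the largest number of points of $Q$ with pairwise squared distances at least $r$. It is finite because $Q$ is compact.

**Theorem 2.** *For all $\varepsilon>0$,*
$$P(\varepsilon/\kappa)\le M(\varepsilon)\le N\,P\big(\varepsilon/(NL)\big).$$
*For two devices, $M(\varepsilon)=P(\varepsilon/\kappa)$.*

*Proof.* **Lower bound.** Take points $x^1,\dots,x^m$ with $\kappa\|x^j-x^k\|^2\ge\varepsilon$ for $j\ne k$. Define
$$z_1^j=\big(x^j,\ \kappa\|x^j\|^2-2\kappa\langle x^j,\mathbf 1\rangle\big),\qquad z_2^j=\big(\mathbf 1-x^j,\ \kappa\|x^j\|^2\big),$$
and $z_i^j=(0,0)$ for $i>2$. Since $G(p_1,p_2,0,\dots,0)=2\kappa p_1p_2$, a tuple with indices $j_1,\dots,j_N$ costs $\kappa\|x^{j_1}-x^{j_2}\|^2$. This is an $\varepsilon$-codebook.

**Two devices.** For $x,y\in Q$, put $\mu(x,y)=(x+\mathbf 1-y)/2\in Q$. The inequality $\langle u,v\rangle\le\|(u+v)/2\|^2$ gives
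$$\langle x-x',\,y'-y\rangle\le\|\mu(x,y)-\mu(x',y')\|^2.\tag{3}$$
Let row $j$ of a codebook have profiles $(x^j,y^j)$. For $j\neq k$, add the costs of the two mismatched tuples and subtract the costs of the two rows. The fees cancel, leaving
$$2\kappa\langle x^j-x^k,\,y^k-y^j\rangle\ge2\varepsilon.$$
By (3), the points $\mu(x^j,y^j)$ have pairwise squared distances at least $\varepsilon/\kappa$.

**Upper bound.** Let $r=\varepsilon/(NL)$. We first show that every finite nonempty family of plans has at most $P(r)$ *representatives* with the following property. For every $y\in Q$, some representative minimizes $f+L\langle x,y\rangle$ over the family with error less than $Lr$.

For each $y$, fix a minimizer $(x_y,f_y)$. Choose a maximal set $Y\subseteq Q$ whose points $\mu(x_y,y)$ have pairwise squared distances at least $r$, and take the corresponding minimizers. Every $y$ has some $y'\in Y$ with $\|\mu(x_y,y)-\mu(x_{y'},y')\|^2<r$. Optimality at $y'$ and (3) give
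$$f_{y'}+L\langle x_{y'},y\rangle-f_y-L\langle x_y,y\rangle\le L\langle x_y-x_{y'},\,y'-y\rangle<Lr.$$

Now suppose that an $\varepsilon$-codebook has more than $NP(r)$ rows. For $i=1,\dots,N$ in turn, let $I_i$ index representatives of column $i$ among the rows outside $I_1\cup\dots\cup I_{i-1}$. Some row $j$ lies in no $I_i$, so it belongs to each of these $N$ families.

With the other plans fixed, (1) equals $f_i+L\langle x_i,y\rangle$ plus a constant, where $y_t=\partial_iG/L\in[0,1]$. We can therefore replace the plans of row $j$ one at a time by plans from $I_1,\dots,I_N$, each time raising the cost by less than $Lr$. The result is a mismatched tuple of cost less than $\varepsilon$, a contradiction. ∎

## 5 Consequences for lightweight coordination

### 5.1 High accuracy

**Corollary 1.** *Fix $N$ and $d$, and let $\Lambda=\ln(1/\varepsilon)$. As $\varepsilon\to0$, uniformly in $\gamma\in[1/2,1)$,*
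$$\ln C(\varepsilon)=\frac{\Lambda^2+2\Lambda\ln\Lambda+O(\Lambda)}{4\ln(1/\gamma)}.$$

*Proof.* See Appendix A.3. ∎

The two leading terms depend neither on the number of devices nor on the penalty. In particular, no scheme reaches accuracy $\varepsilon$ with $\mathrm{poly}(1/\varepsilon)$ bits, even for two devices and a linear penalty.

### 5.2 Long horizons

For a distribution $\nu$ of $b\in\{0,1\}^N$, compare its congestion cost with that of independent actions having the same marginals. Let $\Gamma$ be the largest difference:
$$\Gamma=\max_\nu\Big(G(\mathbb E_\nu b)-\mathbb E_\nu\, g\big(\textstyle\sum_ib_i\big)\Big).$$
This number plays the role of the Plotkin point of coding theory.

**Corollary 2.** *Fix $N$, $d$ and $\varepsilon>0$, and let $h\to\infty$.*

1. *If $\varepsilon>\Gamma$, then $M(\varepsilon)=O(1)$ and $C(\varepsilon)=O(h^2)$.*
2. *If $\varepsilon<\Gamma$, then $M(\varepsilon)$ and $C(\varepsilon)$ are both $e^{\Theta(h)}$.*

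*For the linear penalty $d(n)=\kappa(n-1)$, we have $\Gamma=\kappa\lfloor N^2/4\rfloor/N$.*

*Proof.* See Appendix A.4. ∎

### 5.3 Scalar constraints

**Proposition 1.** *Let $d(n)=\kappa(n-1)$, $k=\lfloor N/2\rfloor$ and $0<\eta<1/4$. Then*
$$C\big(\kappa k^2(\tfrac14-\eta)\big)\ge\eta^2\lfloor h\rfloor-1.$$

*Proof.* See Appendix A.5. ∎

A bounded number of fixed-precision constraint updates uses $o(h)$ bits. Its worst-case loss is therefore at least about $\kappa N^2/16$, whereas $O(h^2)$ bits achieve about $\kappa N/4$.

For $N\ge6$ we have $\kappa k^2/4>\Gamma$, so Proposition 1 applies at accuracies where $M$ is bounded. Hence the factor $h^2$ in Theorem 1 cannot be replaced by $o(h)$.

## 6 Conclusions

The communication needed to agree on near-optimal offloading policies is governed by the size of a code. For two devices, finding its exact exponential rate in $h$ amounts to a high-dimensional packing problem.

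These are worst-case results about bits. Algorithm 1 is not computationally efficient, and the hard devices have a number of states that grows with the codebook. Structured families, such as the age-of-information model of [1], may need much less communication. We also leave open an exact geometric description of $M(\varepsilon)$ for $N\ge3$.

## A Theoretical proofs

### A.1 Upper bound of Theorem 1

**Normalization.** Each device shifts its local cost so that its least fee is $0$. This changes no optimality gap. A policy with fee above $L$ is never needed, because switching to a policy with fee $0$ raises the congestion cost by at most $L$.

**Rounding.** Let $q=\lceil4NL/(\eta\varepsilon)\rceil$ and $H=\lceil h\ln q\rceil$, so that $\sum_{t>H}w_t=\gamma^H\le1/q$. Round a plan with fee in $[0,L]$ as follows:

- round $x_t$ down to a multiple of $1/q$ for $t\le H$;
- set $x_t=0$ for $t>H$;
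- round $f$ down to a multiple of $L/q$.

The rounded plans lie in a public set $Z$ of size $(q+1)^{H+1}$, so we may take $B=O(h\log^2q)$. Rounding a tuple lowers its cost by an amount in $[0,3NL/q]$. Let $A_i$ consist of the rounded plans of device $i$, and let $\tilde J$ be the least cost of a feasible tuple. Then $0\le\tilde J\le J^\star$.

**Binary search.** Put $\rho=(1-\eta)\varepsilon$. The devices maintain numbers $\alpha\le\beta$ with $\alpha\le\tilde J$, together with a feasible tuple of cost at most $\beta+\rho$. They start with $\alpha=0$, $\beta=NL$ and plans of fee $0$.

In each step they apply Lemma 1 with $v=(\alpha+\beta)/2$. If it returns a tuple, they keep that tuple and set $\beta=v$. Otherwise they set $\alpha=v$. After $\lceil\log_2q\rceil$ steps, $\beta-\alpha\le NL/q$.

Each device finally selects a policy that rounds to its plan in the kept tuple. The true cost is at most $J^\star+\rho+4NL/q\le J^\star+\varepsilon$. The total communication is $O(N^4B^2M_-\log q)$, as claimed. ∎

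### A.2 Lower bound of Theorem 1

We use the following result [18, 19]. Suppose that $N$ players hold sets $X_i\subseteq[m]$, which are either pairwise disjoint, or share one common element and are otherwise disjoint. Any randomized blackboard protocol that distinguishes the two cases with small constant error uses $\Omega(m/N)$ bits.

We may assume that the sets are nonempty, at a cost of $N$ bits. Take a $(1+\eta)\varepsilon$-codebook of size $m=M_+$, and set all its profiles to zero after a sufficiently late slot. Rows still cost at most $0$, and mismatched tuples cost at least $(1+\eta/2)\varepsilon$.

**The devices.** In slot $0$, device $i$ chooses an index $j\in X_i$. Write $z_i^j=(x,f)$. In each later slot $t$, the device pays $f$ and, independently with probability $x_t$, receives a task that it must offload. It has no other choices. This is a finite MDP, whose policies are the distributions on $X_i$. The cost of a joint policy is the expected cost of the tuple that it draws.

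Forcing the actions is only a convenience. A fine of $L$ for disobeying has the same effect, since one device changes $g$ by at most $L$.

**The test.** The players run the coordination protocol. They then draw $\lceil6/\eta\rceil$ independent index tuples from the selected policies and write them down. They answer "common element" if some tuple contains a repeated index. This never happens when the sets are pairwise disjoint.

Suppose that there is a common element, so that $J^\star\le0$. Every tuple that can be drawn costs at least $J^\star$, and every mismatched one costs at least $J^\star+(1+\eta/2)\varepsilon$. When the protocol succeeds, Markov's inequality shows that a drawn tuple is mismatched with probability at most $1/(1+\eta/2)\le1-\eta/3$.

A repeated index therefore appears with probability at least $\frac23(1-e^{-2})>\frac12$. A constant number of repetitions gives any desired constant error. Hence
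$$C(\varepsilon)+O\big((N/\eta)\log(2m)\big)=\Omega(m/N).\qquad∎$$

### A.3 Proof of Corollary 1

Let $\ell=\ln(1/\gamma)$, so that $\ell/2\le1-\gamma\le\ell\le\ln2$. We show that, for $\lambda=\ln(1/r)\ge4$,
$$\ln P(r)=\frac{\lambda^2+2\lambda\ln\lambda+O(\lambda)}{4\ell},\tag{4}$$
with an absolute implied constant. Let $T=\lceil\ln(4/r)/\ell\rceil$. Then $\gamma^T\le r/4\le\gamma^{T-1}$, and $2Tw_t/r\ge\lambda/4\ge1$ for $t\le T$.

For the upper bound, split each coordinate $t\le T$ into $\lceil\sqrt{2Tw_t/r}\,\rceil$ equal intervals. Every resulting cell has squared diameter at most $r/2+r/4<r$. Thus $P(r)\le\prod_{t\le T}2\sqrt{2Tw_t/r}$.

For the lower bound, $Q$ contains an isometric copy of the Euclidean box $\prod_{t\le T}[0,\sqrt{w_t}]$. The balls of radius $\sqrt r$ around a maximal packing cover this box. Each has volume at most $(2\pi er/T)^{T/2}$. Thus $P(r)\ge\prod_{t\le T}\sqrt{Tw_t/(2\pi er)}$.

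The two bounds give
$$\ln P(r)=\frac12\sum_{t\le T}\ln\frac{Tw_t}{r}+O(T)=\frac T2\Big(\lambda+\ln\big(T(1-\gamma)\big)-\frac{\ell(T-1)}2+O(1)\Big).$$
Since $\ell T=\lambda+O(1)$ and $\ln(T(1-\gamma))=\ln\lambda+O(1)$, this is (4).

Now apply Theorem 1 with $\eta=1/2$, together with Theorem 2. All packing numbers involved have $\lambda=\Lambda+O(1)$, which changes the numerator of (4) by $O(\Lambda)$. The logarithm of the prefactor in Theorem 1 is $O(\ln h+\ln\Lambda)=O(\Lambda/\ell)$. The subtracted term is negligible because $M_+\to\infty$ uniformly in $\gamma$. ∎

### A.4 Proof of Corollary 2

**Above $\Gamma$.** Take an $\varepsilon$-codebook with $m\ge N$ rows. Compare a uniformly random mismatched tuple with a uniformly random row. Their expected fees agree, so their expected congestion costs differ by at least $\varepsilon$.

Drawing the $N$ indices independently instead changes the first expectation by at most $\binom N2NL/m$. By multilinearity, independent indices give expected congestion $G(\bar x_t)$ in slot $t$, where $\bar x_t$ is the mean of the rows' profiles in that slot. A random row generates a distribution of offloading decisions with the same marginals $\bar x_t$. Hence
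$$\varepsilon\le\Gamma+\binom N2\frac{NL}{m}.$$
This bounds $M(\varepsilon)$ independently of $h$. Theorem 1, with $\eta$ chosen so that $(1-\eta)\varepsilon>\Gamma$, gives $C(\varepsilon)=O(h^2)$.

**Below $\Gamma$.** Let $\nu$ attain $\Gamma$, let $g_0=\mathbb E_\nu\, g(\sum_ib_i)$, and let $\delta=(\Gamma-\varepsilon)/2$. Draw $(x_{1t}^j,\dots,x_{Nt}^j)$ from $\nu$, independently for all $j\le m$ and all $t$. A row has expected congestion cost $g_0$, and a mismatched tuple has expected congestion cost $g_0+\Gamma$.

Since $\sum_tw_t^2\le1/h$, Hoeffding's inequality bounds the probability of each one-sided deviation by more than $\delta$ by $e^{-\tau}$, where $\tau=2\delta^2h/(NL)^2$. There are at most $2m^N$ events to avoid, so all can be avoided when $m\le\frac12e^{\tau/N}$. Giving every plan the fee $-(g_0+\delta)/N$ then yields an $\varepsilon$-codebook.

Thus $M(\varepsilon)\ge e^{\Omega(h)}$. Theorem 2, equation (4) and the monotonicity of $P$ give $M(\varepsilon)\le e^{O(h)}$. Theorem 1, with $(1+\eta)\varepsilon<\Gamma$, transfers both bounds to $C(\varepsilon)$.

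**Linear penalty.** Here the difference defining $\Gamma$ equals
$$\kappa\Big(\sum_i\operatorname{Var}b_i-\operatorname{Var}\sum_ib_i\Big).$$
Let $s=\mathbb E\sum_ib_i$, with fractional part $\{s\}$. The bracket is at most $s-s^2/N-\{s\}(1-\{s\})$. This function is convex between consecutive integers, so its maximum is $\max_k k(N-k)/N=\lfloor N^2/4\rfloor/N$. A uniformly random set of $\lfloor N/2\rfloor$ offloading devices attains it. ∎

### A.5 Proof of Proposition 1

Let $T=\lfloor h\rfloor$, and let $b$ be a uniformly random binary sequence of period $T$. Devices $1,\dots,k$ must offload exactly when $b_t=1$. Devices $k+1,\dots,2k$ choose freely, and their MDPs do not depend on $b$. A remaining device, if any, never offloads.

Each offload has local cost $-\kappa(2k-1)$, and all other local costs are zero. A slot with $n$ offloads then costs $\kappa((n-k)^2-k^2)$. So $J^\star=-\kappa k^2$, attained when the free devices offload exactly in the slots with $b_t=0$.

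Let $\mathbf 1-y$ be the average profile of the free devices. Jensen's inequality gives $J-J^\star\ge\kappa k^2\|b-y\|^2$.

For fixed $y$, the variable $\|b-y\|^2$ has mean at least $1/4$. It is a sum of $T$ independent terms, one for each residue modulo $T$. The term for residue $r$ lies in $[0,\omega_r]$, where $\sum_r\omega_r=1$ and $\omega_r\le(1-\gamma)/(1-\gamma^T)\le2/T$. By Hoeffding's inequality,
$$\Pr\big(\|b-y\|^2\le\tfrac14-\eta\big)\le e^{-\eta^2T}.$$

Consider a protocol with $C$ bits, and fix its randomness so that it succeeds for at least two thirds of the sequences $b$. The transcript determines $y$, which therefore takes at most $2^C$ values. Hence $2^Ce^{-\eta^2T}\ge2/3$, which implies $C\ge\eta^2T-1$. ∎
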